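# What a Rough Cut Is Worth: Accelerated Level Methods of Orders One to Three with On-Demand Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle with on-demand accuracy receives a point and a target. It answers accurately if the function value meets the target. Otherwise it returns a rough cut, that is, an affine minorant exceeding the target, with no control on its error. We ask how much of the speed of accelerated methods such cuts can supply. Let $f$ be convex on $\Re^n$ with an $L$-Lipschitz $p$-th derivative, let the feasible set be compact and convex with diameter $D$, and let accurate answers contain the derivatives up to order $p$. In high dimension, $N$ calls of which $k$ are accurate leave a worst-case error at least of order
$$LD^{p+1}\,N^{-(p+1)/2}\,k^{-p},$$
for every $p\ge1$ and even for randomized methods. For $p=1,2,3$, known $L$ and $D$, and $k$ at least logarithmic in the inverse relative accuracy, we give deterministic level methods attaining this bound. They are optimal up to constants for $p=1$, and up to a $\log\log$ factor in the number of accurate calls for $p=2,3$. Only oracle calls are counted.

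**Keywords:** level methods, on-demand accuracy, acceleration, tensor methods, oracle complexity.

## 1. Introduction

Consider the problem
$$f_*:=\min_{x\in\mathcal X}f(x),\tag{1}$$
where $f$ is convex and $\mathcal X\subset\Re^n$ is nonempty, compact and convex. When evaluating $f$ requires solving a subproblem, the computation can often be abandoned as soon as it shows that $f(x)$ exceeds a given target. What remains is a valid cut of unknown quality. We call such a call *rough*, and a call that meets its target *accurate*.

These oracles were introduced by Kiwiel [Kiw09] and generalized by de Oliveira and Sagastizábal [OS14]. The latter showed that the level methods of [LNN95, Kiw95] keep their $O(\delta^{-2})$ bound for accuracy $\delta$ when most cuts are rough. With their instance `PI2`, each accurate call reduces the gap by a fixed factor, so only $O(\log(1/\delta))$ calls are accurate. Practical savings are reported in [OS14, WFKS14].

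Smooth functions allow much faster rates. If the $p$-th derivative is Lipschitz continuous, $N$ exact calls give an error of order $N^{-(3p+1)/2}$ [Nes83, MS13, KG22, CHJ+22], and this is optimal [ASS19, Nes21]. For $p=1$, a level method attains this rate [Lan15]. However, acceleration is sensitive to oracle errors [DGN14]. Analyses that put a price on accuracy [VG23, PJ26] control the error of every call, and lazy Hessian methods [DCJ23] use exact gradients as their cheap calls. Neither approach covers rough cuts.

We therefore ask what a rough cut is worth when $f$ is smooth. Let $L$ be the Lipschitz constant of the $p$-th derivative, let $D$ bound the diameter of $\mathcal X$, and put
$$E:=\frac{LD^{p+1}}{\delta},\qquad N_p(k):=\Big(\frac{E}{k^{p}}\Big)^{2/(p+1)}.$$
Our upper bounds concern budgets $k$ in the range
$$1\le\log E\le k\le E^{2/(3p+1)}.\tag{2}$$
The last inequality is equivalent to $k\le N_p(k)$, and equality corresponds to the optimal exact methods. In the setting of Section 2 we prove the following.

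- For $p=1$, a $\delta$-solution can be found with at most $34k$ accurate calls and $70E/k$ calls in total (Theorem 3.4).
- For $p=2,3$, it can be found with $O(k\log\log(4N_p(k)/k))$ accurate calls and $O(N_p(k))$ calls in total (Theorem 4.5).
- For every $p\ge1$, in high dimension, a method allowed $k$ accurate calls and $N\ge k$ calls in total needs $N=\Omega(N_p(k))$, even if it is randomized (Theorem 5.1).

Thus the optimal exponents $2$, $7/2$ and $5$ split as $1+1$, $3/2+2$ and $2+3$. Rough cuts supply the first summand, and only accurate calls supply the second. To our knowledge, no earlier bound for this oracle obtains accelerated rates from rough cuts.

Section 2 describes the oracle. Sections 3 and 4 give the methods for $p=1$ and for $p=2,3$. Section 5 proves the lower bound, Section 6 converts the results into costs, and Section 7 concludes.

Throughout, $|\cdot|$ is the Euclidean norm, $t_+=\max\{t,0\}$, $q=p+1$, and logarithms are in base 2. Constants in $O(\cdot)$ are absolute, while those in $\Omega(\cdot)$ may depend on $p$.

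## 2. Oracles with on-demand accuracy for smooth functions

**Assumption 2.1.** *The function $f:\Re^n\to\Re$ is convex and $p$ times differentiable, and $\nabla^pf$ is $L$-Lipschitz in the operator norm. The diameter of $\mathcal X$ is at most $D$. The constants $L,D>0$ are known.*

Let $T_w$ be the Taylor polynomial of degree $p$ of $f$ at $w$. Then
$$|f(y)-T_w(y)|\le \frac{L|y-w|^{q}}{q!},\qquad |\nabla f(y)-\nabla T_w(y)|\le\frac{L|y-w|^{p}}{p!}.\tag{3}$$

Given $x\in\mathcal X$ and a target $\gamma\in\Re\cup\{+\infty\}$, the oracle returns
$$\left[\begin{array}{ll}T_x,\text{ and hence the tangent cut at }x,&\text{if } f(x)\le\gamma\quad\text{(accurate call)},\\ \text{an affine }\ell\le f\text{ on }\Re^n\text{ with }\ell(x)>\gamma,&\text{if } f(x)>\gamma\quad\text{(rough call)}.\end{array}\right.\tag{4}$$
For $p=1$ this is oracle (2) of [OS14] with error bound zero. Its answers are admissible for every positive error bound as well, so our lower bound also applies to the general oracle of that paper.

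**Example 2.2.** Let $f(x)=\max_v\{\langle v,h-Ax\rangle-\psi(v)\}$, with $\psi$ strongly convex and sufficiently smooth. Every $v$ gives an affine minorant, so the maximization can stop once the target is exceeded. If it is completed, the implicit function theorem gives the derivatives of $f$.

Similarly, a sum of nonnegative smooth convex terms can be added up in a fixed order until a partial sum exceeds the target. The tangent of that partial sum is a rough cut. This is a smooth counterpart of the scenario scan in [OS14, Inexact Oracle 2.4], and it is the oracle used in Section 5.

The following consequence of (3) will provide lower bounds on $f$.

**Lemma 2.3.** *Let $Z$ be nonempty, compact and convex, and let $Z\cup\{w\}$ have diameter at most $r$. If $y$ minimizes $T_w$ over $Z$, then the tangent cut at $y$ is at least $f(y)-Lr^q$ on $Z$.*

*Proof.* For $z\in Z$ we have $\langle\nabla T_w(y),z-y\rangle\ge0$. By (3), $\langle\nabla f(y),z-y\rangle\ge-Lr^p|z-y|\ge-Lr^q$. □

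## 3. Accelerated method with descent targets

### 3.1. Theoretical development

The method keeps a stability center $u$ at which the oracle was accurate. As in [Lan15], it computes an auxiliary point $z$ and calls the oracle a fraction $1/K$ of the way from $u$ to $z$.

A steep rough cut would normally remove little around $z$. Smoothness forces such a cut to lie well below $f$ at $u$, and therefore to be high at $z$.

**Lemma 3.1.** *Let $p=1$, $K\ge1$ and $x=u+(z-u)/K$. If an affine $\ell\le f$ with slope $g$ satisfies $\ell(x)>f(u)-\eta$, then*
$$\ell(z)>f(u)-K\eta+\frac{K-1}{2L}|g-\nabla f(u)|^2.$$

*Proof.* Take $h=(g-\nabla f(u))/L$ in the inequality $\ell(u+h)\le f(u)+\langle\nabla f(u),h\rangle+\frac L2|h|^2$. This gives $\ell(u)\le f(u)-|g-\nabla f(u)|^2/(2L)$. Now use $\ell(z)=K\ell(x)-(K-1)\ell(u)$. □

The point $z$ solves a Lagrangian form of the level projection problem, in which $\nabla f(u)$ serves as a prediction of the next slope. Such predictions come from online learning [RS13], and [Cut19] uses them for acceleration. We write Steps 0 and 1 for general $p$ because Section 4 reuses them.

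**Algorithm 3.2. Accelerated Level Method with Descent Targets**

**Step 0** (initialization). Choose $\delta>0$, $k\ge1$ and $x_0\in\mathcal X$. Call the oracle with $\gamma=+\infty$ at $x_0$, and then at a minimizer $u$ of $T_{x_0}$ over $\mathcal X$. Set $f^{low}=f(u)-LD^q$.

**Step 1** (stopping test and new cycle). Set $\Delta=f(u)-f^{low}$. If $\Delta\le\delta$, return $u$. Otherwise set
$$f^{lev}=f^{low}+\frac\Delta2,\qquad \hat x=u,\qquad K=1+\Big\lceil k\Big(\frac\delta\Delta\Big)^{2/(3p+1)}\Big\rceil,\qquad\eta=\frac{\Delta}{8K},$$
and start an empty list $J$ of cuts.

**Step 2** (end of cycle). If $f(u)\le f^{lev}+\Delta/4$, go to Step 1. If $J$ is nonempty and $\sum_{\ell\in J}(\ell-f^{lev})\ge0$ on $\mathcal X$, set $f^{low}=f^{lev}$ and go to Step 1.

**Step 3** (QP solution). With $\tau=(K-1)/L$, define
$$S(y)=\tfrac12|y-\hat x|^2+\tau\sum_{\ell\in J}(\ell(y)-f^{lev}).$$
Let $z$ minimize $S(y)+\tau\langle\nabla f(u),y\rangle$ over $\mathcal X$.

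**Step 4** (oracle call). Call the oracle at $x=u+(z-u)/K$ with $\gamma=f(u)-\eta$. If the call is accurate, set $u=x$ (*descent step*). Otherwise append the cut to $J$. Go to Step 2. □

After Step 0, every target is below the best known value. Only the sum of the cuts in $J$ needs to be stored.

### 3.2. Convergence analysis

A *cycle* is the part of the run between two visits to Step 1. The quantities $\Delta$, $f^{lev}$, $\hat x$, $K$ and $\eta$ are constant within a cycle.

**Lemma 3.3.** *Suppose Assumption 2.1 and (2) hold with $p\le3$. Then $f^{low}\le f_*$ throughout, there are at most $4k$ cycles, and each cycle has at most $2K$ descent steps. Summing over the cycles,*
$$\sum(\delta/\Delta)^{2/(3p+1)}\le c,\qquad\sum K\le(8+c)k,$$
*where $c=8$ for $p=1$ and $c=18$ for $p=2,3$.*

*Proof.* The first lower bound is valid by Lemma 2.3, and later ones are certified by cuts. A cycle starts with $f(u)=f^{lev}+\Delta/2$. Each descent step gains at least $\Delta/(8K)$, so $2K$ of them end the cycle.

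Either exit from Step 2 multiplies the gap by at most $3/4$. The first gap is $E\delta$, so there are at most $\lceil\log E/\log(4/3)\rceil\le4k$ cycles. All of them have $\Delta>\delta$. Counting backward from the last one bounds the first sum by $\big(1-(3/4)^{2/(3p+1)}\big)^{-1}\le c$. The second bound follows from $K\le2+k(\delta/\Delta)^{2/(3p+1)}$. □

**Theorem 3.4.** *Suppose Assumption 2.1 and (2) hold with $p=1$. Algorithm 3.2 returns $u$ with $f(u)-f_*\le\delta$ after at most $34k$ accurate calls and at most $70E/k$ calls in total.*

*Proof.* Consider a rough call with cut $\ell$ of slope $g$, and let $S^+=S+\tau(\ell-f^{lev})$. Since $f(u)>f^{lev}+\Delta/4$ and $K\eta=\Delta/8$, Lemma 3.1 gives
$$\ell(z)-f^{lev}>\frac\Delta8+\frac\tau2|g-\nabla f(u)|^2.$$
The function minimized in Step 3 is 1-strongly convex. Hence, for $y\in\mathcal X$,
$$\begin{aligned}S^+(y)&\ge S(z)+\tfrac12|y-z|^2+\tau\langle g-\nabla f(u),y-z\rangle+\tau(\ell(z)-f^{lev})\\&\ge S(z)-\tfrac{\tau^2}2|g-\nabla f(u)|^2+\tau(\ell(z)-f^{lev})\\&\ge\min_{\mathcal X}S+\tau\Delta/8.\end{aligned}$$
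Descent steps do not change $S$. After $j$ rough calls in a cycle we therefore have $S\ge j\tau\Delta/8$ on $\mathcal X$. Once this number reaches $D^2/2$, the second test in Step 2 holds. The number of rough calls in the cycle is thus at most
$$\Big\lceil\frac{4LD^2}{(K-1)\Delta}\Big\rceil\le1+\frac{4E}k\Big(\frac\delta\Delta\Big)^{1/2}.$$

By Lemma 3.3, the algorithm stops after at most $4k+32E/k$ rough calls and $2+32k\le34k$ accurate calls. The bound on the total follows from $k\le E/k$. □

## 4. Using second and third derivatives

For $p=2,3$, Assumption 2.1 does not bound the Hessian, and Lemma 3.1 fails. We measure the depth of rough cuts in a norm built from an accurate answer. This norm changes with the center, so it is used only inside a local procedure. The outer method measures progress in the Euclidean norm.

In this section, $\check f$ is the maximum of all cuts obtained so far, including tangent cuts.

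### 4.1. Mathematical development

For a point $w$ and a height $G>0$, define
$$r=(G/L)^{1/q},\qquad\|h\|_w^2=\frac{\langle\nabla f(w),h\rangle^2}{G^2}+\frac{\langle\nabla^2f(w)h,h\rangle}{G}+\frac{|h|^2}{r^2}.\tag{5}$$
This norm comes from an inner product. For $p=3$, the next lemma uses Nesterov's observation that convexity controls the cubic term [Nes21].

**Lemma 4.1.** *Let Assumption 2.1 hold with $p\in\{2,3\}$.*

*(i) If $\|h\|_w\le1/2$, then $f(w+h)\le f(w)+G$.*

*(ii) If $|h|\le r$, $\|h\|_w\ge21$ and $f(w+h)\le f(w)+G$, then $f(w+h/8)\le f(w)-G$.*

*Proof.* Put $a=\langle\nabla^2f(w)h,h\rangle/G$, $s=-\langle\nabla f(w),h\rangle/G$ and $\mu=(|h|/r)^q$. By convexity,
$$\phi(t):=\frac{f(w+th)-f(w)}{G}+st\ge0.$$
By (3), $|\phi(t)-at^2/2-a't^3|\le\mu|t|^q/q!$ for some constant $a'$. The cubic term cancels in both $\phi(1)+\phi(-1)$ and $8\phi(1)-\phi(2)$. Therefore
$$\phi(1)\le\phi(1)+\phi(-1)\le a+\mu,\qquad 8\phi(1)\ge8\phi(1)-\phi(2)\ge2a-8\mu.$$
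For every $h$ we thus have
$$-s+\frac a4-\mu\ \le\ \frac{f(w+h)-f(w)}G\ \le\ -s+a+\mu.\tag{6}$$

In case (i), $|s|\le1/2$ and $a+\mu\le a+|h|^2/r^2\le1/4$, which proves the claim.

In case (ii), $\mu\le1$, so (6) gives $0\le a\le4s+8$. Hence $s\ge-2$ and
$$441\le s^2+a+1\le(s+2)^2+5,$$
which yields $s\ge18.8$. Applying (6) to $h/8$,
$$\frac{f(w+h/8)-f(w)}G\le-\frac s8+\frac a{64}+\frac1{512}\le-\frac s{16}+\frac18+\frac1{512}<-1.\qquad\square$$

The next procedure decides, up to a tolerance $\eta$, whether a level $\lambda$ is attained on a small set.

**Procedure 4.2. Local Level Test**

The input is a nonempty compact convex set $Y\subset\mathcal X$ of diameter at most $R$, a level $\lambda$, and $\eta>0$.

**Step 0** (first center). Call the oracle with $\gamma=+\infty$ at some $y_0\in Y$, and then at a minimizer $w$ of $T_{y_0}$ over $Y$. If $f(w)-\lambda>LR^q$, return *null*.

**Step 1** (new stage). Set $G=f(w)-\lambda$. If $G\le\eta$, return $w$. Otherwise define $r$ and $\|\cdot\|_w$ by (5), and set $\beta=\frac14(\eta/G)^{1/8}$.

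**Step 2** (projection). Let $Z=\{y\in Y:\check f(y)\le\lambda\}$. If $Z$ is empty, return *null*. Otherwise let $z$ be the projection of $w$ onto $Z$ in the norm $\|\cdot\|_w$. If $\|z-w\|_w\ge21R/r$, go to Step 4.

**Step 3** (oracle call). Call the oracle at $x=\beta w+(1-\beta)z$ with $\gamma=\lambda+2\beta G$. If the call is accurate, set $w=x$ and go to Step 1. Otherwise go to Step 2.

**Step 4** (closing calls). Let $y$ minimize $T_w$ over $Z'=w+\frac rR(Z-w)$, and call the oracle at $y$ with $\gamma=+\infty$. If $f(y)>f(w)+G$, return *null*. Otherwise call the oracle at $w+(y-w)/8$ with $\gamma=+\infty$ and return that point. □

The outer method applies this test to sets of diameter of order $DK^{-3/2}$. This is the scale of acceleration with a ball oracle [CJJ+20].

**Algorithm 4.3. Accelerated Level Method of Order Two or Three**

**Steps 0 and 1** are those of Algorithm 3.2, without the list $J$.

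**Step 2** (end of cycle). If $f(u)\le f^{lev}+\Delta/4$, go to Step 1. If the level set $\mathbb X=\{y\in\mathcal X:\check f(y)\le f^{lev}\}$ is empty, set $f^{low}=f^{lev}$ and go to Step 1.

**Step 3** (QP solution). Let $z$ be the Euclidean projection of $\hat x$ onto $\mathbb X$.

**Step 4** (local test). Run Procedure 4.2 with the current $\eta$, with $\lambda=f(u)-2\eta$, $R=2DK^{-3/2}$, and
$$Y=\{u+(y-u)/K:\ y\in\mathcal X,\ |y-z|\le D/\sqrt K\}.$$
If it returns a point, make that point the new $u$ (*descent step*). Go to Step 2. □

### 4.2. Convergence analysis

We use a standard fact from proximal level methods. If $z$ and $z^+$ are the projections of $w$ onto closed convex sets $Z\supset Z^+$ in an inner product norm, then
$$\|z^+-w\|^2\ge\|z-w\|^2+\|z^+-z\|^2.\tag{7}$$

**Proposition 4.4.** *Let Assumption 2.1 hold with $p\in\{2,3\}$, and put $E'=LR^q/\eta$. Procedure 4.2 either returns a point of $Y$ with value at most $\lambda+\eta$, or returns null with $\check f>\lambda$ on $Y$. It makes $O(E'^{\,2/q})$ rough calls and $O(\log\log(4+E'))$ accurate calls.*

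*Proof.* *Correctness.* A null return in Step 0 is justified by Lemma 2.3. The returns in Steps 1 and 2 are correct by definition. After Step 0 we have $G\le LR^q$, and $G$ decreases from stage to stage. Hence $\theta:=r/R\le1$.

In Step 4, the set $Z'\cup\{w\}$ lies in $Y$ and has diameter at most $r$. Every point of $Z'$ is at distance at least $21$ from $w$ in the norm $\|\cdot\|_w$. If $f(y)\le f(w)+G$, Lemma 4.1(ii) shows that the returned point has value at most $f(w)-G=\lambda$.

Otherwise, Lemma 2.3 and $Lr^q=G$ show that the tangent cut $\ell$ at $y$ exceeds $f(w)$ on $Z'$. Since $\ell(w)\le f(w)$, every $z'\in Z$ satisfies
$$\theta\ell(z')=\ell(w+\theta(z'-w))-(1-\theta)\ell(w)>\theta f(w)>\theta\lambda.$$
The new cut therefore removes all of $Z$.

*Accurate calls.* An accurate call in Step 3 replaces $G$ by a value $G^+$ with
$$G^+/\eta\le2\beta G/\eta=\tfrac12(G/\eta)^{7/8}.$$
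Thus $t=\log(G/\eta)$ starts at most at $\log E'$, is positive in every stage, and satisfies $t^+\le\frac78t-1$ between stages. There are $O(\log\log(4+E'))$ stages. Each has at most one accurate call in Step 3, and Steps 0 and 4 add at most four calls.

*Rough calls.* Suppose Step 3 yields a rough cut $\ell$ and the next projection $z^+$ exists. We claim that $\|z^+-z\|_w>\beta/2$. If not, $h=(1-\beta)(z-z^+)/\beta$ satisfies $\|h\|_w\le1/2$, and
$$x=\beta(w+h)+(1-\beta)z^+.$$
By Lemma 4.1(i) and $\ell(z^+)\le\lambda$,
$$\ell(x)\le\beta(\lambda+2G)+(1-\beta)\lambda=\gamma,$$
which contradicts (4).

By (7) and the test in Step 2, a stage has at most $1+4(21R/r)^2/\beta^2$ rough calls. Since $R/r\ge1$ and $q\le4$, this is
$$O\big(E'^{\,2/q}(\eta/G)^{2/q-1/4}\big)=O\big(E'^{\,2/q}(\eta/G)^{1/4}\big).$$
The heights $G$ exceed $\eta$ and at least halve between stages. Summing over the stages gives $O(E'^{\,2/q})$. □

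**Theorem 4.5.** *Suppose Assumption 2.1 and (2) hold with $p\in\{2,3\}$. Algorithm 4.3 returns $u$ with $f(u)-f_*\le\delta$ after*
$$O\big(k\log\log(4N_p(k)/k)\big)\ \text{accurate calls}\quad\text{and}\quad O(N_p(k))\ \text{calls in total}.$$

*Proof.* By Proposition 4.4, a descent step lowers $f(u)$ by at least $\eta$. Lemma 3.3 therefore holds for this algorithm, with the same proof.

Suppose a local test returns null. For $y\in\mathcal X$ with $|y-z|\le D/\sqrt K$, convexity gives
$$f(u)-2\eta<\check f\Big(u+\frac{y-u}K\Big)\le\Big(1-\frac1K\Big)f(u)+\frac{\check f(y)}K.$$
Hence $\check f(y)>f(u)-\Delta/4>f^{lev}$. The next projection, if it exists, is then farther than $D/\sqrt K$ from $z$.

The level sets within a cycle are nested. By (7), $|z-\hat x|^2$ never decreases, and after a null return it increases by more than $D^2/K$ unless the cycle ends. A cycle thus has at most $K$ null returns and at most $3K$ local tests. By Lemma 3.3, the whole run has at most $78k$ local tests.

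In each of them, the choice of $K$ gives
$$E'=\frac{L(2D)^qK^{-3q/2}}{\Delta/(8K)}=2^{q+3}\,\frac{E\delta}{\Delta}\,K^{-(3p+1)/2}\le128\,E\,k^{-(3p+1)/2}=128\Big(\frac{N_p(k)}k\Big)^{q/2}.$$
By Proposition 4.4, each test makes $O(N_p(k)/k)$ rough calls and $O(\log\log(4N_p(k)/k))$ accurate calls. Since $N_p(k)\ge k$, the latter is also $O(N_p(k)/k)$. □

## 5. Bounding the number of calls from below

A method chooses its calls, and finally a point $\bar x\in\mathcal X$, as measurable functions of a random seed and the previous answers.

**Theorem 5.1.** *Let $p\ge1$ and $1\le k\le N$ be integers, and let $L,D>0$. There is a dimension $n$ such that the following holds for a ball $\mathcal X\subset\Re^n$ of diameter $D$. For every method making at most $N$ calls, there are a function satisfying Assumption 2.1 and an oracle (4) for which, with probability at least $1/2$, either more than $k$ calls are accurate or*
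$$f(\bar x)-f_*\ge\frac{c_p\,LD^{p+1}}{N^{(p+1)/2}\,k^{p}},\qquad c_p=\frac1{q!\,19^p\,102^q}.$$

The construction starts from a chain of powers of differences, as in [ASS19, Nes21], with the random directions and small offsets of [WS16]. We insert a random number of *decoys* before each link of the chain. A rough call reveals the link only if its scan stops exactly there.

### 5.1. The hard functions

We work on the unit ball and rescale at the end. Put
$$M=18k,\qquad m=\lceil N/k\rceil,\qquad b=\frac1{\sqrt{3M}},\qquad\sigma=\frac b{8M},\qquad\xi=\frac\sigma{2\sqrt m}.$$
Take independent *directions* $v_i$ ($0\le i\le M$) and $v_{ij}$ ($1\le i\le M$, $1\le j\le m$). Each is uniform on the unit sphere of its own copy of $\Re^d$, and $\Re^n$ is the orthogonal sum of these copies. The integer $d$ is fixed below. Independently, draw $m_1,\dots,m_M$ uniformly from $\{0,\dots,m-1\}$.

Define the affine functions
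$$\begin{aligned}A_0(x)&=b-\langle v_0,x\rangle,\\ A_{ij}(x)&=\langle v_{i-1}-\sqrt m\,v_{ij},x\rangle-\sigma&&\text{(decoys)},\\ A_i(x)&=\langle v_{i-1}-v_i,x\rangle-2\sigma&&\text{(links, }1\le i\le M),\end{aligned}$$
and the convex function
$$F=(A_0)_+^q+\sum_{i=1}^M\Big(\sum_{j=1}^{m_i}(A_{ij})_+^q+(A_i)_+^q\Big).\tag{8}$$
The $i$-th bracket is *group $i$*.

The oracle adds the terms of (8) at $x$ in the order written. As soon as a partial sum exceeds $\gamma$, it returns the tangent of that partial sum. If this never happens, it returns the Taylor polynomial of the whole sum. All terms are convex and nonnegative, so (4) holds.

**Lemma 5.2.** *The minimum of $F$ over the unit ball is $0$, and $\nabla^pF$ is Lipschitz with constant $L_F=q!\,(6m)^{q/2}$. If $|\langle v_M,x\rangle|\le\xi$, then $F(x)\ge(M+1)^{-p}(b/2)^q$.*

*Proof.* The point $b\sum_iv_i+bm^{-1/2}\sum_{i,j}v_{ij}$ has squared norm $b^2(2M+1)\le1$, and $F$ vanishes there.

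Let $g_s$ be the slopes of the affine functions in (8). The directions are orthonormal, so the inequality $(t-t')^2\le2t^2+2t'^2$ gives
$$\sum_s\langle g_s,h\rangle^2\le(2m+4)|h|^2\le6m|h|^2.$$
The $p$-th derivative of $t_+^q$ is $q!\,t_+$. For unit vectors $h_1,\dots,h_p$, the Cauchy–Schwarz inequality therefore gives
$$\big|(\nabla^pF(x)-\nabla^pF(y))[h_1,\dots,h_p]\big|\le q!\sum_s|\langle g_s,x-y\rangle|\prod_{l=1}^p|\langle g_s,h_l\rangle|\le L_F|x-y|.$$

Finally, if $|\langle v_M,x\rangle|\le\xi$, then $\sum_{i=0}^MA_i(x)=b-\langle v_M,x\rangle-2M\sigma\ge b/2$. Jensen's inequality gives the last claim. □

### 5.2. Proof of Theorem 5.1

*An auxiliary run.* Extend the method arbitrarily to all sequences of answers. Run it with a modified oracle that treats the sum (8) as ending at the first link not read in an earlier call. If all links have been read, it uses the whole sum.

The group of the first unread link is *current*, and it is *passed* by the call that reads this link. A call passes at most one group. A direction is *hidden* if it occurs in no term read so far. In particular, $v_{ij}$ is always hidden when $j>m_i$.

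Let $\mathcal G$ be the event that every call point $x$, and also the output, satisfies $|\langle v,x\rangle|\le\xi$ for all directions $v$ that are hidden when it is chosen.

Fix the seed and the sizes $m_i$. The modified oracle reads terms in order and uses only those it reads. Thus the event that exactly the first $s$ terms have been read when the $t$-th point is chosen depends only on the directions in those terms. On that event, the point itself depends only on the same directions.

Every other direction $v$ is independent of these, and $\mathbb E\langle v,x\rangle^2\le1/d$ for fixed $|x|\le1$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal G^c)\le\frac{(N+1)(M+1+Mm)}{d\,\xi^2}.$$
Choose $d$ so that this is at most $1/4$.

Suppose $\mathcal G$ holds and group $i$ is current at a call point $x$. Since $(1+\sqrt m)\xi\le\sigma$, all affine functions in later groups are nonpositive at $x$. Their terms vanish at $x$, together with their derivatives up to order $p$. By induction on the calls, the auxiliary run coincides with the true run on $\mathcal G$. Moreover, $v_i$ and $v_{i,m_i+1}$ are hidden, so
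$$A_i(x)\le\langle v_{i-1},x\rangle+\xi-2\sigma\le\langle v_{i-1},x\rangle-\sqrt m\,\xi-\sigma\le A_{i,m_i+1}(x).\tag{9}$$

*Few groups are passed cheaply.* Call group $i$ *cheap* if it is passed by a rough call, and at most $m/8$ calls, including that one, are made while it is current.

Consider a comparison run, defined like the auxiliary run but with $m_i$ replaced by $m$. Look at its first $\lfloor m/8\rfloor$ calls made while group $i$ is current. Let $I_i$ be the set of indices $j$ such that one of those calls stops at the decoy $A_{ij}$. Then $|I_i|\le m/8$, and $I_i$ is independent of $m_i$.

Before the call that passes group $i$, the auxiliary run reads only terms preceding the link $A_i$. The two runs therefore agree up to and including the input $(x,\gamma)$ of that call. If the call is rough, the sum of the terms before $A_i$ is at most $\gamma$, and adding $(A_i(x))_+^q$ takes it above $\gamma$. On $\mathcal G$, inequality (9) shows that the comparison run stops exactly at the decoy $A_{i,m_i+1}$. Hence
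$$\mathbb P(\mathcal G\text{ holds and group }i\text{ is cheap})\le\mathbb P(m_i+1\in I_i)\le1/8.$$
By Markov's inequality, the probability that $\mathcal G$ holds and at least $M/2$ groups are cheap is at most $1/4$. So, with probability at least $1/2$, $\mathcal G$ holds and fewer than $9k$ groups are cheap.

*Conclusion.* On this event, suppose that at most $k$ calls are accurate. They pass at most $k$ groups. Every other passed group that is not cheap takes more than $m/8$ calls, so there are at most $8N/m\le8k$ of them. Fewer than $18k=M$ groups are passed in all.

Thus $v_M$ is still hidden when $\bar x$ is chosen, and Lemma 5.2 gives $F(\bar x)\ge(M+1)^{-p}(b/2)^q$. By averaging, some fixed choice of directions and sizes gives the same alternative with probability at least $1/2$ over the seed.

Finally, put $f(x)=(L/L_F)(D/2)^qF(2x/D)$ on the ball of radius $D/2$. This function satisfies Assumption 2.1, and the error bound becomes
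$$\frac{LD^q}{q!\,(M+1)^p\,(288Mm)^{q/2}}.$$
Since $M+1\le19k$ and $288Mm\le288\cdot36N\le102^2N$, the theorem follows. □

## 6. Cost assessment

Suppose a rough call costs $1$ and an accurate call costs $W\ge1$. An optimal exact method then costs of order $WE^{2/(3p+1)}$. Our bounds determine how much of this cost the targets can save.

**Corollary 6.1.** *Let Assumption 2.1 hold with $p\le3$. Put*
$$k_W=(E^2/W^{p+1})^{1/(3p+1)},\qquad C_W=W^{2p/(3p+1)}E^{2/(3p+1)},$$
*and suppose $1\le\log E\le k_W$. A $\delta$-solution can be found at cost $O(C_W)$ if $p=1$, and at cost $O(C_W\log\log(4W))$ if $p=2,3$.*

*Conversely, suppose a method never spends more than a budget $B\ge W$ and finds a $\delta$-solution with probability greater than $1/2$, on every instance in every dimension. Then $B=\Omega(C_W)$.*

*Proof.* The choice $k=k_W$ satisfies (2), and $N_p(k_W)=Wk_W=C_W$. Theorems 3.4 and 4.5 give the upper bounds. For the converse, apply Theorem 5.1 with $N=\lfloor B\rfloor$ and $k=\lfloor B/W\rfloor$. It gives $c_pE\le B^{(p+1)/2}(B/W)^p$. □

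TABLE 1. Worst-case orders in the ranges above, omitting constants and $\log\log$ factors

| $p$ | Error after $N$ calls, $k$ accurate | Cost with exact calls only | Optimal cost with targets |
|---|---|---|---|
| 1 | $LD^2/(Nk)$ | $WE^{1/2}$ | $W^{1/2}E^{1/2}$ |
| 2 | $LD^3/(N^{3/2}k^2)$ | $WE^{2/7}$ | $W^{4/7}E^{2/7}$ |
| 3 | $LD^4/(N^2k^3)$ | $WE^{1/5}$ | $W^{3/5}E^{1/5}$ |

## 7. Concluding remarks

For nonsmooth functions, the methods of [OS14] attain the optimal total number of calls with logarithmically many accurate ones. For smooth functions this is impossible. By Theorem 5.1, a method that attains the optimal rate $N^{-(3p+1)/2}$ must, in the worst case, make a constant fraction of its calls accurately. Rough cuts nevertheless replace accurate calls at a definite rate, which we have determined for $p\le3$.

The methods use $L$ and $D$, and we have not counted the work in their master problems. Algorithm 4.3 stores all cuts and uses some targets above the best known value. For $p=3$, its Taylor subproblems may be nonconvex, although Lemma 2.3 only needs a first-order stationary point.

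Two questions remain open here. The first is whether the $\log\log$ factor in Theorem 4.5 is necessary. The second is whether Theorem 5.1 is tight for $p\ge4$. In that range the Hessian no longer controls the local shape of $f$, as $\sum_ix_i^4$ shows at the origin, and Lemma 4.1 fails.
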